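# A 3/2-Approximation Algorithm for the Multi-Depot Capacitated Arc Routing Problem on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether additional depots make capacitated routing on a line or a tree harder to approximate, and show that they do not. We consider the Multi-depot Capacitated Arc Routing Problem (MCARP) on a tree, with unsplittable demands and an unlimited number of vehicles, each of which returns to its own depot. The capacity and the number of depots are part of the input. We give a deterministic polynomial time algorithm with approximation ratio exactly 3/2, which is best possible unless P = NP. The result also holds for vertex demands. It improves the ratio 2 of Yu, Liao, and Yang for multiple depots on a line, and the ratio $3/2+\epsilon$ of Mathieu and Zhou for one depot on a tree. The degree of the polynomial is a very large constant.

**Key words:** approximation algorithm; multi-depot; arc routing problem; vehicle routing problem; tree; unsplittable demand

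## 1 Introduction

An instance of the Multi-depot Capacitated Arc Routing Problem (MCARP) consists of an undirected graph whose edges have lengths and demands, a set of depots, and a vehicle capacity $Q$. Every edge with positive demand must be served by one vehicle. A vehicle leaves a depot, serves a total demand of at most $Q$, and returns to that depot. The total distance is to be minimized. Placing the demands on the vertices gives the Multi-depot Capacitated Vehicle Routing Problem (MCVRP). The single-depot cases are called the CARP and the CVRP.

These problems contain bin packing, so no ratio below 3/2 is possible unless P = NP, even for one depot at the end of a line [1, 2]. On general graphs, Li and Simchi-Levi [3] obtained constant ratios for the MCVRP, and Zhao and Xiao [4] recently reached 3.792. Yu et al. [5] gave the first constant ratio for the MCARP.

Better ratios are known on lines and trees. Labbé et al. [6] gave a 2-approximation algorithm for the CVRP on trees. The CVRP on a half-line is equivalent to minimizing the makespan of a batch machine with nonidentical job sizes. For this problem Dósa et al. [7] proved the ratio 1.7, Wu and Lu [2] obtained 5/3, and Das et al. [8] designed an asymptotic approximation scheme. Mathieu and Zhou [9] then achieved $3/2+\epsilon$ on trees for every fixed $\epsilon>0$. To our knowledge, this is the best published ratio even on a half-line. For multiple depots, Yu et al. [5] gave a 2-approximation algorithm for the MCVRP on a line, and pointed to trees as a setting where algorithms for lines can be useful.

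The gap between the last two results raises a question: does the approximation threshold depend on the number of depots? We prove that the MCARP and the MCVRP on trees admit a 3/2-approximation algorithm for any number of depots. Thus the threshold does not depend on the depots, and it is attained. In particular, the batch scheduling problem has a 3/2-approximation algorithm.

The difficulty is that nothing may be lost on the tight parts of an instance. Suppose two vehicles travel along shortest paths to the same point and share a hard instance of the partition problem there. An algorithm must then send a third vehicle, which uses up its entire allowance. With many depots, the two paths may lead to different depots, collect demands on the way, and pass other routes at many different scales.

We associate a *slack* $\sigma\ge 0$ with an optimal solution of value $Z^*$, in such a way that the necessary third vehicles cost about $Z^*/2-\sigma$ at most. We show that the solution consists of isolated parts with two vehicles each, called *towers*, and a remainder of length $O(\sigma)$. We then simplify the solution with a loss of $O(\epsilon\sigma)$ rather than $O(\epsilon Z^*)$, so a fixed small $\epsilon$ suffices. The slack, the towers, and the matching argument of Section 5.3 are the new ingredients.

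Several other tools are adapted from earlier work. Partitioning a tree into small pieces and reassigning them follows Becker and Paul [10] and Mathieu and Zhou [9, 11]. Shifting [12] was used to bound the distances to the depot in Ref. [11]. We round an assignment as Lenstra et al. [13] do. Section 5.5 uses linear grouping [14], in the spirit of the adaptive rounding of Refs. [11, 15].

Section 2 fixes the notation, and Section 3 presents the algorithm. Section 4 studies the slack of an optimal solution. Section 5 transforms this solution into one that the algorithm can find. The main results are derived in Section 6.

## 2 Preliminary

**Definition 1** In the MCARP on a tree, the input is a tree $T=(V,E)$, rational lengths $c(e)\ge0$, integer demands $0\le d(e)\le Q$, and a nonempty depot set $D\subseteq V$. Edges of positive demand are *required*. A solution is a collection of closed walks, each containing a depot. Every required edge is served by exactly one walk that traverses it, and each walk serves a demand of at most $Q$. The total length is minimized.

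**Definition 2** In the MCVRP on a tree, the demands are on the vertices. This is a special case of Definition 1, since a vertex demand can be moved to a new pendant edge of length zero.

We scale the demands so that $Q=1$. Let $c_s(u,v)$ be the distance between $u$ and $v$, and let $r(v)$ be the distance from $v$ to its nearest depot. Then $|r(u)-r(v)|\le c_s(u,v)$.

A closed walk in a tree uses each of its edges at least twice, so we halve all costs and use the following equivalent model. A *route* is a subtree $A$ with a distinguished vertex $o$, its *anchor*, and a set of served edges of $A$ of total demand at most 1. Its *length* is $c(A)$ and its *cost* is $c(A)+r(o)$. The optimal value is $Z^*$. To *cut* a route at a vertex $v$ is to split it into two subtrees meeting at $v$. One keeps the old anchor and the other is anchored at $v$, which costs $r(v)$.

We regard all vertices with $r(v)=0$ as depots. Cuts at depots are free, so the instance splits at them into independent instances. We may therefore assume that all depots are leaves and that $T$ is not a single edge. By inserting edges of length zero, we make all degrees at most 3. We root $T$ at a nonleaf vertex and put $n=|E|$.

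The *depth* of a vertex is its distance from the root. The set $T_e$ consists of the edge $e$ and all edges below it, and $T_y$ consists of all edges below the vertex $y$. We also fix an ordering of $E$ by nonincreasing demand, called the *demand order*.

The *relative length* of $e=\{u,v\}$ is
$$h(e)=\frac{c(e)}{\min\{r(u),r(v)\}},$$
which is infinite when $e$ is incident to a depot. Let $h(u,v)$ be the relative length of the path between $u$ and $v$. Along an edge of finite relative length, $r$ changes by a factor of at most $1+h(e)$. Hence $h(u,v)\le t<\infty$ implies
$$r(v)\le \exp(t)\,r(u),\qquad c_s(u,v)\le t\exp(t)\,r(u). \tag{1}$$
Conversely, if $r(u)>0$ and $t\le1/2$, then
$$\text{a path through } u \text{ of length at most } t\,r(u) \text{ has relative length at most } 2t. \tag{2}$$

Put $\eta=1/100$. Let $\epsilon\le\eta/2$ be a positive constant with $1/\epsilon$ an integer, to be fixed in Section 6, and set
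$$\beta=9^{1/\epsilon},\qquad \delta=\epsilon/\beta,\qquad K=\beta/\epsilon^2 .$$
The notation $O(\cdot)$ hides only absolute constants, whereas $O_\epsilon(\cdot)$ hides constants depending on $\epsilon$.

**Lemma 1** Let $U$ be a subtree of $T$ with $j$ marked vertices and with nonnegative edge sizes of total $\Omega$. After marking further vertices, we can partition the edges of $U$ into $O(1+j+\Omega)$ subtrees, called *pieces*, with the following properties.

(a) Each piece has the form $U\cap T_e$ or $(U\cap T_e)\setminus T_y$, where $e$ is its *top edge*. Its marked vertices are its *top*, the upper end of $e$, and in the second case its *bottom* $y$. They are leaves of the piece.

(b) Each piece with more than one edge, called a *proper* piece, has size at most 1.

**Proof** While there is an edge $e$ of $U$ such that the undeleted edges of $U\cap T_e$ have size greater than 1, choose a lowest such edge, mark its ends, and delete $U\cap T_e$. This happens at most $\Omega$ times. Then mark the top of $U$ and all lowest common ancestors of marked vertices, and split $U$ at the marked vertices. This gives (a) and the bound on the number of pieces.

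A proper piece contains no chosen edge, so its edges are deleted simultaneously or never. Just before their deletion, or at the end, its top edge is not eligible to be chosen. This gives (b). ■

## 3 Regular Solutions

In this section, we define a class of solutions over which one can optimize exactly.

Let $H(v)$ be the relative length of the path from the root to $v$, and let $\theta\in[0,1/\epsilon)$. An edge with upper end $u$ and lower end $v$ is *hit* if $(H(u),H(v)]$ contains $\theta+i/\epsilon$ for some integer $i$. We detach each hit edge from the end with the smaller value of $r$ (the lower end in a tie), and give it a private copy of that end. The resulting components, other than isolated depots, are called *regions*. We view them as subtrees of $T$, and call their vertices *inner* if they are not copies.

**Lemma 2** Over all $\theta$, there are $O(n^2)$ regions. If $\rho$ is the minimum of $r$ over the inner vertices of a region, then $\rho>0$, all its vertices satisfy $r\le\beta\rho$, and the depths of its inner vertices differ by at most $\beta\rho/\epsilon$.

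**Proof** The set of hit edges changes $O(n)$ times as $\theta$ varies. The inner vertices of a region are not depots, and they are connected by edges that are not hit. They are therefore within relative distance $1/\epsilon$ of the highest one. Formula (1) gives $r\le\exp(2/\epsilon)\rho\le\beta\rho$ at these vertices, and the depth bound follows. A copy has no larger value of $r$ than its inner neighbor. ■

For vertices $x,a,a'$, let $S$ be the smallest subtree containing them. Their *tube* consists of the edges of $S$ and every other edge $e$ with the following property: the vertex $v$ of $S$ from which $e$ hangs is not $a$ or $a'$, and both ends of $e$ are within relative distance $\eta$ of $v$.

A *window* is a set $X\cap T_e$ or $(X\cap T_e)\setminus T_y$, where $X$ is either

- a tube, or
- the set of edges of a region whose lower ends are no deeper than a given vertex.

There are polynomially many windows. A nonempty intersection of a window with a set $T_{e'}$ is again a window. The following numbers are *basic*:

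- the total demand of a prefix, in the demand order, of a window;
- $j\,d(e)/n$, for $e\in E$ and $j=0,1,\ldots,n^2$;
- $j\delta$, for $j=0,1,\ldots,1/\delta$.

A signed sum of at most $\kappa$ basic numbers is *$\kappa$-simple*. We write *simple* for $O_\epsilon(1)$-simple.

**Definition 3** A *weighting* of a route assigns nonnegative weights of total at most 1 to its edges, such that each served edge weighs at least its demand. The *label* of the route on one of its edges $e$ is its total weight in $T_e$. A solution with at most $n$ routes is *$\kappa$-regular* if its routes have weightings such that all labels are $\kappa$-simple and each edge carries at most $\kappa$ distinct labels.

---
**Algorithm 1** *TREE*$(\epsilon,\kappa)$

**Step 1:** Compute the set $\Lambda$ of $\kappa$-simple numbers in $[0,1]$.

**Step 2:** Represent a route containing an edge $e$ by its label and a flag, which is 1 if its anchor is at or below the lower end of $e$, and 0 otherwise. A *state* of $e$ is a multiset of at most $n$ elements of $\Lambda\times\{0,1\}$ with at most $\kappa$ distinct labels.

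**Step 3:** Process the vertices from the leaves upward. At a vertex $v$ with parent edge $e$ (absent at the root), enumerate the states of the incident edges. The *type* of a route through $v$ specifies the incident edges it uses, its labels and flags on them, whether it is anchored at $v$, and whether it serves $e$. Allow only the following types:

- If the route uses $e$, its label on $e$ is at least the sum of its labels on the child edges, plus $d(e)$ if it serves $e$. Otherwise, that sum is at most 1.
- Its child flags, plus 1 if it is anchored at $v$, add up to its flag on $e$, or to 1 if it does not use $e$.

Enumerate the multiplicities, from 0 to $n$, of the types. Keep the choices that agree with the states and serve $e$ exactly once if it is required. Their cost is the stored cost of the child states, plus $c(e)$ per route using $e$ and $r(v)$ per anchor at $v$. Store the least cost for each state of $e$.

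**Step 4:** Recover a cheapest solution at the root, joining partial routes with equal labels and flags across each edge.

---

**Lemma 3** For fixed $\epsilon$ and $\kappa$, Algorithm 1 runs in polynomial time. If a $\kappa$-regular solution exists, the algorithm returns a feasible solution of no greater cost.

**Proof** The set $\Lambda$ and the sets of states have polynomial size. For given states of the edges at a vertex, the number of types is bounded by a function of $\kappa$. This proves the time bound. The conditions in Step 3 ensure that every recovered route has one anchor and serves a demand of at most 1. Every $\kappa$-regular solution satisfies these conditions. ■

It remains to construct an $O_\epsilon(1)$-regular solution of cost at most $3Z^*/2$. The constructions in Sections 4 and 5 serve only this existence proof and need not be efficient.

## 4 Slack of an Optimal Solution

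Fix an optimal solution whose anchors are depots, and call its routes *original*. Their total length is $Z^*$. Let $F$ be the union of the original routes and all paths of relative length at most $\eta$ whose two ends lie on original routes. Two vertices are *$t$-close* if the path between them lies in $F$ and has relative length at most $t$.

### 4.1 Pairs

A *pair* consists of a vertex $x$, called its *center*, two distinct original routes containing $x$, and a path starting at $x$ in each of them. These paths are its *legs*. A *pair system* $\mathcal X$ is a collection of at most $n$ pairs such that legs in the same route are edge disjoint.

Let $\ell(\mathcal X)$ be the sum of $r$ over the last vertices of all legs. Let $f(\mathcal X)$ be the least cost of visiting the centers by new routes, where each new route is responsible for one center, or for two centers in the same component of $F$. A single center $x$ costs $r(x)$. The *slack* is
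$$\sigma=\frac{Z^*}{2}-\max_{\mathcal X}\big(f(\mathcal X)-\ell(\mathcal X)\big). \tag{3}$$
From now on, $\mathcal X$ is a system attaining the maximum. Put $g=\sum r(x)-f(\mathcal X)\ge0$, where the sum is over the centers of its pairs.

The *waste* of an original route on one of its edges $e$ is $c(e)-r(u)+r(v)$ if a leg in this route traverses $e$ from $u$ to $v$, and is $c(e)$ otherwise. It is nonnegative. Let $w(e)$ be the total waste on $e$, and let $W=\sum_e w(e)$.

**Lemma 4** $2\sigma=W+2g+\ell(\mathcal X)$. In particular, $\sigma\ge0$.

**Proof** Telescoping along the legs gives $W=Z^*-2\sum r(x)+\ell(\mathcal X)$. Now substitute the definitions of $g$ and $\sigma$. ■

### 4.2 Towers

Consider a pair of $\mathcal X$ with center $x$ and routes $A,A'$. Delete the edges of its two legs from $F$. For a vertex $v$ on these legs, the component containing $v$ is the *branch* at $v$. We call $v$ *quiet* if

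- $v$ is neither a depot nor the last vertex of either leg, and
- every vertex of its branch is $\eta$-close to $v$, lies on no third original route, and lies on no leg of another pair.

Let $b$ and $b'$ be the first vertices that are not quiet on the legs in $A$ and $A'$, respectively. Let $z$ be the last common vertex of the paths from $x$ to $b$ and to $b'$. The *bases* of the pair are
$$(a,a')=\begin{cases}(b,b'),&\text{if } b\notin A' \text{ and } b'\notin A;\\ (z,z),&\text{otherwise.}\end{cases}$$
If $a=a'=x$, the pair has no tower. Otherwise, let $S$ be the smallest subtree containing $x,a,a'$. The *tower* $U$ is the union of $S$ and the branches at the vertices of $S$ other than the bases. Its vertices other than the bases are *interior*, and the path from $x$ to $z$ is its *stem*.

**Lemma 5** Every tower $U$ has the following properties.

(a) Every edge of $F$ at an interior vertex belongs to $U$. No interior vertex is a depot, or lies on a third original route or on a leg of another pair.

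(b) $U\subseteq A\cup A'$. The subtree $A\cap U$ has one edge at $a$ and meets the rest of $A$ only at $a$. The same holds for $A'$ and $a'$.

(c) No interior vertex of $U$ lies in another tower, and the towers are edge disjoint.

(d) The required edges of $U$ are exactly those of the tube of $x,a,a'$.

**Proof** The vertices of $S$ other than the bases are quiet, and the edges of the two legs at these vertices belong to $S$. Together with the fact that edges at depots have infinite relative length, this gives (a).

By the definition of $F$, the branch at a quiet vertex contains a vertex of an original route beyond each of its edges. That vertex lies in the connected subgraph $A\cup A'$, so the edge does too. The bases are leaves of $U$. If they differ, each lies on only one of the two routes. Thus (b) follows from (a).

The interior of a tower is connected and contains its center. If the interior of another tower met that of $U$, it would contain a path from its own center into the interior of $U$. By (a), this path would contain a base of $U$, contradicting (a) for the other tower. Also by (a), no base of another tower is interior to $U$. Every tower edge has an interior end, so (c) holds.

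Clearly $U$ is contained in the tube. Conversely, consider a required edge of the tube that hangs from a vertex $v$ of $S$. The path from $v$ to its far end lies in $F$ by the definition of $F$, and hence in $U$ by (a). ■

We call $A\cap U$ and $A'\cap U$ *appendages*, hanging at $a$ and $a'$. The next lemma shows that everything outside the towers is small compared with the slack.

**Lemma 6** The sum of $r(a)+r(a')$ over all pairs of $\mathcal X$ is $O(\sigma)$. The total length of the original routes outside the towers is also $O(\sigma)$.

**Proof** The part of $A$ between $x$ and $a$ has length at least $r(x)-r(a)$, and similarly for $A'$. Hence the length outside the towers is at most
$$Z^*-2\sum r(x)+\sum\big(r(a)+r(a')\big)\le W+\sum\big(r(a)+r(a')\big).$$
It suffices to prove the first assertion.

Suppose the bases equal $z$ because, say, $b\in A'$. The edges between $z$ and $b$ lie in $A'$ but not on the pair's leg in $A'$. Each has a quiet end, so it lies on no leg of another pair. Thus $r(z)$ is at most $r(b)$ plus the waste on these edges, and different pairs use different edges in this estimate.

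Let $v$ be whichever of $b,b'$ has the larger value of $r$. By Lemma 4, it remains to show that $\sum r(v)=O(W+g+\ell(\mathcal X))$. We place each pair in the first of the following cases that applies.

**Case 1:** $v$ is a depot or the last vertex of one of the pair's legs. These pairs contribute at most $\ell(\mathcal X)$.

**Case 2:** $v$ is $6\eta$-close to a vertex $u$ on a leg of another pair. Fix such a vertex and leg. By Formula (1), $c_s(u,v)\le7\eta\,r(u)$ and $r(v)\le2r(u)$.

Make each pair of $\mathcal X$ a *host* independently with probability 1/2, and let each host select one of its legs uniformly. A pair of Case 2 is a *guest* if it is not a host and the leg fixed for it is selected. This has probability 1/8. Fix an outcome in which the guests account for at least 1/8 of $\sum r(u)$.

Consider a host with center $x_0=u_0$. Number its guests $1,2,\ldots$ in the order of their vertices $u_j$ along the selected leg. Write $x_j,v_j$ for their vertices $x,v$, and put $t_j=r(u_j)$. Let $w_j$ be the waste along the leg from $x_j$ to $v_j$, and let $w'_j$ be the waste along the host's leg from $u_{j-1}$ to $u_j$. For $j\ge1$,
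$$c_s(x_j,u_j)\le r(x_j)-t_j+14\eta t_j+w_j,\qquad c_s(u_{j-1},u_j)=t_{j-1}-t_j+w'_j .$$

For each odd $j$, visit $x_{j-1}$ and $x_j$ by one route that passes through $u_{j-1}$ and is anchored at $u_j$. This is allowed, since the centers are in the same component of $F$. Compared with $r(x_{j-1})+r(x_j)$, it saves at least
$$t_j-(14\eta t_{j-1}+w_{j-1})-(14\eta t_j+w_j)-w'_j,$$
where the first bracket is omitted for $j=1$. For even $j$ we have $t_j\le t_{j-1}+w'_j$. The total saving for this host is therefore at least
$$\Big(\frac12-14\eta\Big)\sum_{j\ge1}t_j-\sum_{j\ge1}(w_j+w'_j).$$
Summing over the hosts gives $g\ge\frac1{24}\sum r(u)-W$. Thus Case 2 contributes at most $48(g+W)$.

**Case 3:** Neither case above applies. We find a path $P$ that starts at a vertex $2\eta$-close to $v$, and whose relative length first exceeds $\eta$ on its last edge.

If a third original route has a vertex $2\eta$-close to $v$, we follow that route from this vertex toward its depot. Otherwise, since $v$ is not quiet, its branch has a vertex that is not $\eta$-close to $v$, and we walk from $v$ toward that vertex. In the latter situation, the last edge of $P$ lies on an original route or on one of the short paths defining $F$. No third route is $2\eta$-close to $v$, so in both cases there is a vertex of $A\cup A'$ beyond this edge. Hence $P\subseteq A\cup A'$, and $P$ avoids the edges of the pair's legs.

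In both situations, every edge $e$ of $P$ has an end $3\eta$-close to $v$, and so lies on no leg of another pair. It follows that $w(e)\ge c(e)$. By Formulas (1) and (2), $c(P)\ge\eta\,r(v)/3$.

No vertex is $3\eta$-close to the vertices $v$ of two pairs in Case 3, since Case 2 would then apply. Each edge therefore lies on at most two of the paths $P$, and Case 3 contributes at most $6W/\eta$. ■

## 5 Simplifying an Optimal Solution

In this section, we modify the original routes. The routes obtained from them are called *main* routes. To *clear* a piece is to withdraw all its required edges from the main routes serving them. Cleared pieces will be served by *extra* routes in Section 5.4.

### 5.1 Blocks and pieces

For every hit edge outside the towers, cut each route containing it at the detached end, so as to separate this edge from the route's other edges there, if any. For a uniformly random $\theta$, an edge $e$ is hit with probability at most $\epsilon h(e)$, so the expected cost is at most $\epsilon c(e)$ per route. By Lemma 6, we can fix $\theta$ so that these cuts cost $O(\epsilon\sigma)$.

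A *block* is a component of a region after the tower edges have been deleted. Some routes may consist of a single appendage whose base is a depot. Every other route *belongs* to a block: its anchor and its edges outside the towers lie in that block, and its appendages hang at inner vertices of the block. We ignore blocks without routes.

For a block $B$, let $\rho$ be the value given by Lemma 2 for its region. Let $C_B$ be the total length in $B$ of its routes, plus the values of $r$ at their anchors and at the bases of their appendages. Put $m=C_B/\rho$. Each of these routes contains an inner vertex and so contributes at least $\rho$ to $C_B$. Thus $B$ has at most $m$ routes, and at most $m$ appendages. By Lemma 6,
$$\sum_B C_B=O(\sigma). \tag{4}$$

We now apply Lemma 1 to each block and each tower.

In a block, mark the anchors, the bases of the appendages, and the highest vertex in the block of each route. Give size $d(e)/\delta+c(e)/(\delta\rho)$ to each edge used by a route, and size zero to the others. This yields $O(m/\delta)$ pieces. Let $x_p$ be the top of a piece $p$.

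In a tower $U$, mark the last vertex of $A'$ on the path from $z$ to $a$, and the last vertex of $A$ on the path from $z$ to $a'$. Let $W_U$ be the waste in $U$. Use the sizes $d(e)/\delta+w(e)/(\epsilon W_U)$, omitting the second term if $W_U=0$. This yields $O_\epsilon(1)$ pieces. Let $x_p$ be the first vertex of a piece $p$ reached from $x$.

**Lemma 7** Let $p$ be a proper piece. Its demand is at most $\delta$, and the following statements hold.

(a) If $p$ is in a block, every route with an edge in $p$ contains its top edge. The used edges of $p$ form a subtree of length at most $\delta\rho$.

(b) If $p$ is in a tower $U$ and both routes have edges in $p$, then both contain $x_p$ and the stem edges of $p$. These edges form a path, possibly trivial, from $x_p$ to a vertex $z_p$. The other edges of $p$ have total length at most $\epsilon W_U$, and $c(p)+r(z_p)\le r(x_p)+\epsilon W_U$.

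(c) If $p$ has required edges, they are exactly the required edges of some window.

**Proof** The demand bound and (a) follow from the sizes and the marking of the highest vertices.

In (b), both routes contain the stem and meet $p$, which gives the first two assertions. We claim that $w(e)\ge c(e)$ for every edge $e$ of $p$ outside the stem. This is clear for branch edges. For an edge between $z$ and $a$, it suffices to show that $e\in A'$, and the case of $a'$ is symmetric.

Suppose $e\notin A'$. The marked last vertex of $A'$ between $z$ and $a$ then lies on the path from $x_p$ to $e$. It is a leaf of $p$, so it equals $x_p$. The only edge of $p$ at $x_p$ is then outside $A'$, so $A'$ has no edge in $p$, a contradiction. This proves the claim. The stem path has length at most $r(x_p)-r(z_p)$ plus its waste, and the waste in $p$ is at most $\epsilon W_U$. Both bounds follow.

For a tower, (c) follows from Lemma 5(d). Let $p=(B\cap T_e)\setminus T_y$ be in a block, where $T_y$ is omitted if $p$ has no bottom. Take the window given by $e$, $y$, the region of $B$, and the deepest end of a required edge of $p$. Let $e'$ be a required edge of this window.

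The path from $x_p$ to the lower end of $e'$ lies in the region, contains an inner vertex, and has length at most $\delta\rho$. By Formula (2), it lies in $F$. If it contained a tower edge, the upper end of the first such edge would be a base, by Lemma 5(a). This would be a marked vertex of $p$ other than its top, hence $y$, contrary to $e'\notin T_y$. So the path lies in $B$, and $e'\in p$. ■

### 5.2 Routes of bounded size

A proper piece of a block is *crowded* if more than $K$ routes have edges in it at this point. Divide these routes into two groups, according to whether they contain the bottom of the piece. The edges of the piece served by one group, if any, form a *chunk*.

Consider the fractional assignments of the chunks of a block to routes in their groups, in which no route receives more demand than it currently serves in crowded pieces. The current solution gives such an assignment. An extreme one has at most as many positive variables as there are chunks and routes, so it splits at most $m$ chunks. Clear the pieces containing split chunks.

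In the other crowded pieces, the recipient of a chunk serves it and takes the union of its group's parts in the piece. The other routes of the group keep only the path from top to bottom if they contain the bottom, and no edge of the piece otherwise. All routes stay connected and feasible, and their total length does not increase.

A route of the block now *owns* its appendages and the pieces of the block in which it serves an edge. Each piece has at most $K$ owners, so there are $O_\epsilon(m)$ ownerships. Choose an integer $\Delta\ge2$, depending only on $\epsilon$, such that their number is at most $\epsilon\Delta m/\beta$.

In each route, repeatedly choose a lowest piece whose top edge it uses and in or below which it owns at least $\Delta$ objects. Here an appendage counts as lying below its base. Cut off the top edge together with everything below it, and set this part aside as a finished route. Since degrees are at most 3, every resulting route owns at most $3\Delta$ objects. There are at most $\epsilon m/\beta$ cuts, of total cost at most $\epsilon C_B$.

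Finally, delete from each route the edges outside its owned objects that are not needed to connect these objects and the anchor. Ownership is fixed from now on.

**Lemma 8** The modifications so far cost $O(\epsilon\sigma)$, and the following statements hold.

(a) Each block has at most $2m$ routes. Each route serves edges in at most $\Delta'=O_\epsilon(1)$ pieces, and at most $K$ routes serve edges in any piece.

(b) Every anchor lies on the original route from which its route descends. The sum of $r$ over all anchors is $O(\epsilon\sigma)$.

(c) Descendants of the same original route are edge disjoint. Two routes serving edges in a proper piece $p$ descend from distinct original routes, both containing $x_p$.

**Proof** The cost bound and (a) follow from the construction and Formula (4). The sum in (b) is the total cost of the cuts. Anchors in blocks are marked vertices, and reassigning chunks adds no marked vertex to any route. This proves (b).

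By Lemma 7(a), at most one descendant of an original route has edges in a given proper piece of a block. Reassigning chunks brings no new route into a piece, and the later cuts do not split a route inside a piece. This gives (c) for blocks. Appendages have not been changed, so (c) holds in towers by Lemma 7(b). ■

### 5.3 Rounding the demands

We next create enough spare capacity to make the weights simple. Put $M=K\Delta'+1$.

In each proper piece $p$ that is not crowded, scan the required edges in the demand order. Stop at the first moment, if any, when two routes each serve at least $M$ scanned edges. We then say that these two routes *contest* $p$, and let $\tau(p)$ be the demand of the last scanned edge. The unscanned required edges of a contested piece are *fine*, as are all required edges of crowded pieces. The remaining required edges are *coarse*.

For each route $A$ serving a fine edge, let $e_A$ be one of largest demand. We perform the following steps.

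**Step 1:** Consider the contested pieces in nonincreasing order of $\tau$. If both routes contesting $p$ are unmatched, *match* them at $p$ and clear $p$. In either case, one of the two is now matched at a piece $p'$ with $\tau(p')\ge\tau(p)$. Choose such a route as the *keeper* of $p$.

**Step 2:** For each edge $e_A$ in a crowded piece, clear that piece. If $e_A$ is in an uncleared contested piece whose keeper is not $A$, hand $e_A$ to the keeper, extending the keeper within that piece.

**Step 3:** For each route $A$, round the demands of its own remaining fine edges up to multiples of $d(e_A)/n$, and use these values as weights. Its other served edges, including those handed to it, weigh their demands. All other edges have weight zero.

**Lemma 9** These steps cost $O(\epsilon\sigma)$ and give each main route a weighting. For every piece $p$ and edge $e$, the weight of a main route in $p\cap T_e$ is simple.

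**Proof** Each route hands over at most one edge. By Lemma 7, the extensions cost at most $2m\delta\rho$ in a block and $2\epsilon W_U$ in a tower. Their total is $O(\epsilon\sigma)$.

A route matched at $p'$ loses at least $M$ coarse edges, each of demand at least $\tau(p')$. It receives at most $K\Delta'=M-1$ edges, each of demand at most $\tau(p')$. These changes leave it at least $\tau(p')$ spare capacity. An unmatched route receives nothing.

Rounding adds at most $d(e_A)$ to a route $A$. If $A$ no longer serves $e_A$, the loss of this fine edge pays for the rounding. Otherwise, $A$ is the keeper of the piece containing $e_A$. It is then matched at some $p'$ with $\tau(p')\ge d(e_A)$, and its spare capacity pays. Thus its total weight is at most 1.

The last assertion is immediate for cleared pieces, pieces without demand, and pieces with one edge. In any other piece, the coarse edges are the required edges of a prefix of a window, by Lemma 7(c). At most one route serves more than $M$ of them. Hence each route serves either at most $M$ of them, or all but at most $KM$ of them. It also has fewer than $M$ edges handed to it. Any set of its rounded edges has weight $j\,d(e_A)/n$ with $j\le n^2$. These descriptions remain valid after intersecting with $T_e$, so the weight is simple. ■

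### 5.4 Extra routes

**Lemma 10** The cleared pieces can be served by extra routes of total cost at most $Z^*/2-\sigma+O(\epsilon\sigma)$. These routes have weightings with simple labels and at most $1/\delta+2$ distinct labels on each edge.

**Proof** First consider the crowded pieces of a block. At most $3m$ of them are cleared: $m$ in Section 5.2 and $2m$ in Section 5.3. Let $Y$ be a maximal set of tops of crowded pieces with pairwise distances greater than $\epsilon\rho$.

A subtree of length $L$ contains at most $1+2L/(\epsilon\rho)$ vertices of $Y$. Each vertex of $Y$ lies on more than $K$ of the routes of Section 5.1. Therefore
$$|Y|\le\frac{m+2m/\epsilon}{K}\le\frac{3\epsilon m}{\beta}.$$

Assign each cleared crowded piece to a vertex of $Y$ within distance $\epsilon\rho$ of its top. Serve the pieces assigned to a vertex in batches of $1/\delta$, the last possibly smaller, by routes anchored at that vertex. The cost is at most
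$$(|Y|+3\delta m)\beta\rho+3m(\epsilon+\delta)\rho\le12\epsilon C_B .$$
By Formula (4), this is $O(\epsilon\sigma)$ over all blocks.

Now consider the pieces at which routes were matched. For each such piece $p$, form a pair with center $x_p$ whose legs lead to the anchors of the two matched routes. Each route is matched at most once, so by Lemma 8 these pairs form a pair system $\mathcal X'$ in the original solution, with $\ell(\mathcal X')=O(\epsilon\sigma)$. Formula (3) gives
$$f(\mathcal X')\le Z^*/2-\sigma+O(\epsilon\sigma).$$
We take routes attaining $f(\mathcal X')$ and make them serve the pieces.

For a piece in a block, we add its used edges. This costs at most $\delta\rho$ per piece, and hence at most $\delta C_B$ per block.

A tower $U$ has only two routes, so it contains at most one such piece $p$. If the route visiting $x_p$ is responsible for no other center, replace it by $p$, anchored at $z_p$. Otherwise, it also visits a center $x_q$ in the same component of $F$. By Lemma 5(a) and (c), $x_q$ is not interior to $U$. The path from $x_p$ to $x_q$ therefore passes through a base and contains all stem edges of $p$, so we need only add the other edges of $p$. In both cases the increase is at most $\epsilon W_U$, by Lemma 7(b). The total increase is $O(\epsilon\sigma)$.

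Give each served edge its demand as weight, and increase one weight in each cleared piece so that the piece weighs exactly $\delta$. Each extra route serves at most $1/\delta$ pieces, so this is a weighting. Its labels are simple by Lemma 7(c). On an edge $e$, all labels are multiples of $\delta$, except possibly that of the route serving the piece containing $e$. ■

### 5.5 Regrouping the main routes

The main routes have simple labels, but an edge of a block may still carry many distinct ones.

**Lemma 11** At an additional cost of $O(\epsilon\sigma)$, the main routes can be replaced by weighted routes serving the same edges, such that all labels are simple and each edge carries $O_\epsilon(1)$ distinct labels.

**Proof** We treat each block $B$ separately.

*Segments.* Divide each route of $B$ into the following *segments*: its parts in its owned pieces, its appendages, its anchor (a segment without edges), and downward paths covering the remaining edges. The paths are broken only at the route's highest vertex in $B$, at branching vertices, and where another segment is attached. Because of the deletions in Section 5.2, a route has $O(\Delta)$ segments.

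Each segment $s$ hangs from a vertex $u(s)$ of $B$, namely its top, its base, or the anchor itself. Its *parent* is the segment of the same route that reaches $u(s)$ from above in $B$. Segments hanging from the route's highest vertex in $B$ have no parent. For $s$ together with its descendants, let $\lambda(s)$ be the total weight, $\nu(s)$ the number of segments, and $\phi(s)\in\{0,1\}$ the number of anchors. By Lemma 9, $\lambda(s)$ is simple.

Let $\gamma>0$ and a positive integer $\mu$ be constants to be chosen. A *cell* is a maximal connected set of vertices of $B$ on which $\lfloor \text{depth}/(\gamma\rho)\rfloor$ is constant. It has diameter at most $2\gamma\rho$. By Lemma 2, a downward path in $B$ meets at most $\beta/(\epsilon\gamma)+4$ cells. Two segments are in the same *class* if they hang from the same cell and have equal $\nu$ and $\phi$.

*Exchange.* Let $s_1,\ldots,s_k$ be a class in nonincreasing order of $\lambda$. If $k\le\mu$, leave it in place and put $t(s_j)=\lambda(s_j)$.

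Otherwise, let $q=\lceil k/\mu\rceil\le2k/\mu$. Each of $s_1,\ldots,s_q$ starts a new route. For $j>q$, the segment $s_j$ takes the place of $s_{j-q}$ under its parent, or at the top of its route if it had no parent. We connect it by the path from $u(s_j)$ to $u(s_{j-q})$. Put $t(s_j)=\lambda(s_i)$, where $i=q\lfloor(j-1)/q\rfloor+1$. Then $t$ takes at most $\mu$ values on the class, and
$$\lambda(s_j)\le t(s_j)\le1,\qquad t(s_j)\le\lambda(s_{j-q})\quad\text{for } j>q. \tag{5}$$

We make these exchanges simultaneously in all classes. No cycle of parents arises, since $\nu$ strictly decreases from parent to child. By induction on $\nu$, a segment $s$ and its new descendants comprise at most $\nu(s)$ segments and $\phi(s)$ anchors. Each resulting route is therefore connected and has $O(\Delta)$ segments and at most one anchor. The number of routes without an anchor equals the number of newly started routes. We anchor each of them at one of its vertices in $B$.

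The block has $O(\Delta m)$ segments, so the cost increases by at most
$$O(\Delta m)\,(\gamma+\beta/\mu)\,\rho .$$
This is at most $\epsilon C_B$ for suitable $\gamma$ and $\mu$ depending only on $\epsilon$.

*Weights.* Increase the weight of each segment $s$ to
$$t(s)-\sum_{s'\text{ a new child of }s}t(s'). \tag{6}$$
By Formula (5), this is at least its old weight. Put the increase on one edge of $s$, choosing the lowest edge if $s$ is one of the downward paths. An anchor needs no increase, since its class contains only anchors.

By telescoping and Formula (5), every route has total weight at most 1. Its labels are simple by Lemma 9, because it has $O(\Delta)$ segments and all increases are simple.

*Distinct labels.* An edge of a tower lies on at most two main routes. So let $e$ be an edge of $B$ with lower end $v$, and let $V_e$ consist of $v$ and its descendants. At most $K$ routes contain a segment that is an owner's part in the piece of $e$. Consider any other main route containing $e$.

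Call one of its segments *low* if its lower end is in $V_e$, in the case of a downward path, or if $u(s)\in V_e$, in all other cases. The weight of a low segment lies entirely in $T_e$, and that of any other segment lies entirely outside. A segment with children is low exactly when they are attached at a vertex of $V_e$.

By Formula (6), the label on $e$ is a signed sum of values $t(s)$. A segment $s$ contributes only if exactly one of $s$ and its parent is low, where a missing parent counts as not low. We claim that the cell of $u(s)$ then meets the path from the top of $B$ to $v$.

Suppose it does not. This cell also contains the vertex at which $s$ is now attached. If the cell is disjoint from $V_e$, then neither $s$ nor its parent is low. Otherwise, the cell lies strictly below $v$, so $s$ is low, and so is its parent if it has one. Hence $s$ has no parent. The whole route then lies at or below the highest vertex of this cell, since within $B$ we pass from a segment to its children only by moving downward or inside cells. The route thus avoids $e$, a contradiction.

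Only $O_\epsilon(1)$ cells meet that path. Each has $O(\Delta)$ classes, and each class has at most $\mu$ values of $t$. The label is therefore a signed sum of $O(\Delta)$ numbers from a set of size $O_\epsilon(1)$ that depends only on $e$. ■

## 6 Multi-Depot CARP on a Tree

Take the main routes of Lemma 11 and the extra routes of Lemma 10, and discard those that serve nothing. We obtain a $\kappa$-regular solution, where $\kappa$ depends only on $\epsilon$. By Lemmas 8–11, its cost is at most
$$Z^*+\Big(\frac{Z^*}{2}-\sigma\Big)+C\epsilon\sigma$$
for an absolute constant $C$. Fix $\epsilon\le\min\{1/C,\eta/2\}$ with $1/\epsilon$ an integer. Since $\sigma\ge0$, the cost is at most $3Z^*/2$. Both $\epsilon$ and $\kappa$ are now absolute constants, so Lemma 3 gives the main result.

**Theorem 1** The MCARP on a tree, with arbitrary unsplittable demands and an arbitrary number of depots, admits a deterministic polynomial time 3/2-approximation algorithm.

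The MCVRP is a special case. In the batch scheduling problem, jobs are grouped into batches of bounded total size, and a batch takes as long as its longest job. Placing each job on a half-line, at a distance from the depot equal to its processing time, turns the makespan into our route cost.

For completeness, we recall the known lower bound [1, 2]. Place the numbers of a partition instance, of total $2Q$, as demands at distance 1 from the depot. Two routes suffice exactly when the instance is solvable, and otherwise at least three are needed. We conclude as follows.

**Theorem 2** Unless P = NP, the smallest approximation ratio achievable in polynomial time is exactly 3/2 for the MCARP and the MCVRP on lines and on trees, whether there is one depot or an arbitrary number. The same holds for minimizing the makespan of a single batch machine with nonidentical job sizes.

**Remark 1** The exponent in the running time of Algorithm 1 is far too large for practical use, and a fast 3/2-approximation algorithm would be of interest even on a line. Our proof also relies on every vehicle returning to its own depot. It does not cover the nonfixed destination variant of Refs. [3, 5].
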